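\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\tC{\widetilde{\mathcal{C}}}
\def\tF{\widetilde{\mathcal{F}}}
\def\nnu{\nu_{\mathrm{nest}}}
\def\up{{\uparrow}}

\begin{document}

\title{How many equalities are needed to bound the core\\ on a regular set system?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core of a game with restricted cooperation can be made bounded by requiring
that some feasible coalitions receive exactly their worth. If the feasible
coalitions are the downsets of a hierarchy of height $h$, Grabisch showed that
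$h$ such equalities suffice, and he left open whether other set systems with the
same hierarchy can need more. We determine the worst case for regular set
systems, up to an absolute additive constant. For $n$ players and height at most
$h$, put $w=\lceil n/(h+1)\rceil$. Then $n-w/2$ equalities always suffice, and
$n-w/2-18$ can be necessary. If the chosen coalitions have to be nested, as in
the definition of the restricted Weber set, the worst case becomes
$n-\Theta(\sqrt w)$. It is $n-w-O(1)$ for regular systems having the same
recession cone as their closure under union and intersection, and
$(n-w)/2+O(h)$ for antimatroids and convex geometries.
\end{abstract}

\section{Introduction}
The core of a cooperative game collects the ways of sharing the total worth to
which no coalition can object. If only the coalitions of some family $\cF$ are
able to form, there are fewer possible objections, and the core may contain
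arbitrarily large payoffs. A remedy, studied by Grabisch \cite{gra11} after
earlier work with Xie, is to pay certain coalitions exactly their worth. A family
of coalitions which makes the core bounded in this way is a \emph{normal
collection}. Each independent equality costs one dimension, so that one wants
normal collections to be small.

The situation is well understood when $\cF$ is the distributive lattice of all
downsets of a partial order on the players (a hierarchy). The minimum size of a
normal collection is then the height of the hierarchy, whatever the number of
players, and it is attained by a nested collection \cite{gra11}. Grabisch and
Sudh\"olter \cite{grsu12,grsu14} went on to study the minimal normal collections
of these lattices and the bounded faces they define. For arbitrary set systems,
Derks and Reijnierse \cite{dere98} characterized the case where no equality is
needed.

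Many models of restricted cooperation, such as antimatroids, convex geometries
and augmenting systems in which the grand coalition is feasible, are not of the
above type. They are however \emph{regular}: along every maximal chain of
feasible coalitions, players enter one at a time (see the survey \cite{gra13}).
A regular system still defines a hierarchy, whose downsets form the closure $\tF$
of $\cF$ under union and intersection. The approach of \cite[Section~4]{gra11} is
to solve the problem on $\tF$ and to transfer the solution to $\cF$. It is left
open there, after Example~3, whether $\cF$ can need more equalities than $\tF$
when both have the same recession cone. We consider the quantitative form of the
problem: \emph{given the number $n$ of players and a bound $h$ on the height of
the hierarchy, how many equalities can a regular set system require?} We know of
no earlier upper bound in these terms other than the trivial $n-1$.

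Put $w:=\lceil n/(h+1)\rceil$. Our answers are gathered in the following table.
Its first line is the result of \cite{gra11}, for $h<n$.
\begin{center}
\small
\begin{tabular}{lll}
\hline
set systems of height at most $h$ & can be necessary & always sufficient\\
\hline
lattices of downsets & $h$ & $h$\\
antimatroids, convex geometries & $(n-w)/2$ & $(n-w+h)/2$\\
regular, same recession cone as $\tF$ & $n-w-2$ & $n-w$\\
regular & $n-w/2-18$ & $n-w/2$\\
regular, nested collections only & $n-2\sqrt{2w}-O(\log (w+1))$ & $n-2\sqrt w+3$\\
\hline
\end{tabular}
\end{center}
Thus, already for $h=1$, a linear number of equalities can be required where the
closure needs a single one. The main results are the last two lines. They show
how much regularity saves on the trivial bound, and that insisting on nested
collections reduces this saving to its square root.

The bound $n-w/2$ rests on a decomposition theorem for cones. In geometric
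language, the minimum size of a normal collection corresponds to the
\emph{codegree} of a configuration, a notion studied by Nill and Padrol
\cite{nipa15,pad13}. We prove a bound of the kind they conjectured in the special
case where all linear relations are generated by relations with at most four
terms. Regularity places us exactly in this case.

Section~\ref{sec:prel} fixes the notation and gives a device for building regular
systems. Section~\ref{sec:anti} treats the second and third lines of the table.
Section~\ref{sec:gene} deals with arbitrary regular systems, and ends with an
example showing that regularity cannot be replaced by weak union-closure. Braces
and commas are dropped in small sets, and results of \cite{gra11} are numbered as
in the arXiv version.

\section{Preliminaries}\label{sec:prel}
\subsection{Games on regular set systems}
Let $N$ be a set of $n$ players. A \emph{set system} is a family
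$\cF\subseteq 2^N$ with $\emptyset,N\in\cF$, whose members are called
\emph{feasible}. It is \emph{regular} if, whenever $S\subsetneq T$ are feasible,
$S\cup i$ is feasible for some $i\in T\setminus S$. Equivalently, every maximal
chain of $\cF$ consists of the initial segments of a total order on $N$. A regular
system closed under union is an \emph{antimatroid}, and one closed under
intersection is a \emph{convex geometry}.

We write $i\leq j$ if every feasible set containing $j$ contains $i$. For a
regular system, $i<j$ means that $i$ enters before $j$ in every maximal chain. We
call the poset $(N,\leq)$ the \emph{hierarchy} of $\cF$. Its downsets are the
members of the closure $\tF$. We put $\up i:=\{j\mid j\geq i\}$, and we say that
$\cF$ has \emph{height at most $h$} if no chain of its hierarchy has more than
$h+1$ players. Throughout the paper,
\[
w:=\left\lceil \frac{n}{h+1}\right\rceil ,
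\]
so that a partition of such a hierarchy into chains has at least $w$ members.

Consider a maximal chain $\emptyset=A_0\subset A_1\subset\cdots\subset A_n=N$ of
$\cF$, with the players numbered so that $A_k=\{1,\ldots,k\}$. An index $p<n$ is
a \emph{jump} if the players $p$ and $p+1$ are incomparable in the hierarchy. The
jumps cut the sequence of players into chains of the hierarchy. Hence their
number $J$ satisfies
\begin{equation}\label{eq:jumps}
J+1\geq w.
\end{equation}

For $x\in\bR^N$ we put $x(S):=\sum_{i\in S}x_i$, and $1_i$ denotes the $i$th unit
vector. A \emph{game} is a function $v:\cF\to\bR$ with $v(\emptyset)=0$, and its
\emph{core} $\cC(v)$ is defined by $x(N)=v(N)$ and $x(S)\geq v(S)$, $S\in\cF$. All
nonempty cores have the same recession cone $\cC(0)$, whose nonzero elements we
call \emph{rays}. The corresponding cone for $\tF$ is $\tC(0)$.

\begin{remark}
Theorem~7 and Corollary~1 of \cite{gra11} assert that $\cC(0)=\tC(0)$ for every
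regular system. This is not correct. The system
$\{\emptyset,1,2,13,14,23,24,123,124,1234\}$ is regular and has the ray
$(1,1,-1,-1)$, while its closure is $2^N$, so that $\tC(0)=\{0\}$. We therefore
treat the equality of the two cones as an additional hypothesis.
\end{remark}

\subsection{Normal collections}
A feasible set $S$ \emph{kills} a ray $x$ if $x(S)>0$. A family
$\cN\subseteq\cF\setminus\{\emptyset,N\}$ is \emph{normal} if every ray is killed
by one of its members. This says that the \emph{restricted core}
$\{x\in\cC(v)\mid x(S)=v(S),\ S\in\cN\}$ is bounded for every $v$. We denote by
$\nu(\cF)$ the minimum size of a normal collection, and by $\nnu(\cF)$ the
minimum size of a \emph{nested} one, that is, one forming a chain. For a regular
system, $\nu(\cF)\leq\nnu(\cF)\leq n-1$.

\begin{remark}\label{rem:dim}
The largest dimension of a bounded face of a core on $\cF$ is $n-1-\nu(\cF)$.
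Indeed, a bounded face of dimension $n-1-q$ is defined by efficiency and $q$
further equalities, and these form a normal collection. Conversely, let $\cN$ be
a minimum normal collection, and let $v$ be $0$ on $\cN\cup\{\emptyset,N\}$ and
$-1$ elsewhere. The restricted core contains a neighborhood of $0$ in the
subspace defined by its equalities.
\end{remark}

\subsection{How to build regular set systems}
The initial segments of several total orders need not form a regular system, and
they may create new maximal chains. A few auxiliary players remove both
difficulties.

\begin{lemma}\label{lem:tags}
Let $\kappa\geq1$, and consider a nonempty list of at most $2^\kappa$ total orders
on a set $M\neq\emptyset$. Let $Z$ be a set of $2\kappa$ new players. There is a
regular system $\cF$ on $N=M\cup Z$ with the following properties.
\begin{enumerate}
\item[(i)] The orders induced on $M$ by the maximal chains of $\cF$ are exactly
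  the listed ones.
\item[(ii)] $i<j$ if and only if $i,j\in M$ and $i$ precedes $j$ in all the listed
  orders.
\item[(iii)] $x\in\cC(0)$ if and only if $x$ vanishes on $Z$, $x(M)=0$, and
  $x(I)\geq0$ for every initial segment $I$ of a listed order.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\binom{2\kappa}{\kappa}\geq2^\kappa$, we can assign a listed order $\pi_X$
to each $\kappa$-subset $X$ of $Z$ in such a way that all orders are used. With
$X$ ranging over the subsets of $Z$, let $\cF$ consist of the sets $X$ with
$|X|<\kappa$, the sets $X\cup I$ with $|X|=\kappa$ and $I$ an initial segment of
$\pi_X$, and the sets $X\cup M$ with $|X|>\kappa$.

Let $S\subsetneq T$ be feasible. If $|S\cap Z|<\kappa$ or $M\subseteq S$, then
$T\setminus S$ contains a player of $Z$, who can be added to $S$. Otherwise
$S=X\cup I$ with $I\neq M$, and $T\cap M$ is a longer initial segment of $\pi_X$.
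The next player of $\pi_X$ then belongs to $T$, and is the only player who can be
added to $S$. This proves regularity and (i). Both $\{z\}$ and $N\setminus z$ are
feasible for $z\in Z$, and this together with (i) gives (ii) and (iii).
\end{proof}

\section{Case of antimatroids and related systems}\label{sec:anti}
In this section, normal collections can be read off the hierarchy, as for
distributive lattices.

\begin{lemma}\label{lem:blocks}
Let $\cF$ be an antimatroid, or a regular system with $\cC(0)=\tC(0)$. Let
$\emptyset=S_0\subset S_1\subset\cdots\subset S_{q+1}=N$ be feasible sets such that
each block $B_t:=S_t\setminus S_{t-1}$ is an antichain of the hierarchy. Then
$\{S_1,\ldots,S_q\}$ is normal.
\end{lemma}
\begin{proof}
The set $N\setminus\up i$ is the union of the feasible sets not containing $i$.
Under either hypothesis we get $x(\up i)\leq0$ for all $x\in\cC(0)$. Suppose that
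a ray $x$ is killed by no $S_t$, and let $B_t$ be the last block on which $x$ is
not identically zero. For $i\in B_t$, the players strictly above $i$ lie in later
blocks, so that $x_i=x(\up i)\leq0$. Since $x(B_t)=0$, the vector $x$ vanishes on
$B_t$, a contradiction.
\end{proof}

Both lower bounds of this section use the same two orders. Given a partition of a
set of players into totally ordered groups $G_1,\ldots,G_m$, the \emph{forward
order} lists $G_1,G_2,\ldots,G_m$ and the \emph{backward order} lists
$G_m,\ldots,G_2,G_1$, each group keeping its own order in both. An \emph{inner
transfer} is a vector $1_i-1_j$, where $j$ immediately follows $i$ in a group.

\subsection{Antimatroids and convex geometries}
\begin{theorem}\label{th:anti}
Every antimatroid or convex geometry $\cF$ of height at most $h$ satisfies
$\nnu(\cF)\leq(n-w+h)/2$. For all $n$ and $h$, each of the two classes contains a
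system of height at most $h$ with $\cC(0)=\tC(0)$ and $\nu(\cF)\geq(n-w)/2$.
\end{theorem}
\begin{proof}
Taking complements exchanges the two classes, reverses the hierarchy and changes
the sign of the rays. So we consider antimatroids only.

Put $S_0=\emptyset$. Let $S_t$ be the largest feasible set whose members belong
to $S_{t-1}$ or are minimal in $N\setminus S_{t-1}$. By regularity these sets
increase strictly until $S_{q+1}=N$, and Lemma~\ref{lem:blocks} gives
$\nnu(\cF)\leq q$.

For $1\leq t\leq q$, put $D_t:=\{j\notin S_t\mid S_t\cup j\in\cF\}$. This is a
nonempty subset of $B_{t+1}$. By maximality of $S_t$, no $j\in D_t$ is minimal in
$N\setminus S_{t-1}$, hence each lies above some player of $B_t$. Consider the
bipartite graph of comparable pairs between $B_t$ and $D_t$, and call $t$
\emph{thin} if it does not have two disjoint edges. In that case its edges form a
star, so that some $u_t\in B_t$ lies below all of $D_t$. Then $u_t$ lies below
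every $j\notin S_t$. Indeed, if $T$ is feasible and contains $j$, regularity
applied to $S_t\subsetneq S_t\cup T$ shows that $T$ meets $D_t$, whence $u_t\in T$.
The players $u_t$, together with any player of $B_{q+1}$, thus form a chain.
Therefore at most $h$ indices are thin.

Choose one edge for each thin index and two disjoint edges for each other index.
Every player is on at most one chosen edge going up and at most one going down.
We obtain a partition of $N$ into at most $n-(2q-h)$ chains, so that
$2q\leq n-w+h$.

For the lower bound, divide $N$ into $w$ groups of at most $h+1$ players. Let
$\cF$ consist of the unions of an initial segment of the forward order and one of
the backward order. (For $h=0$ this is the double shelling of a chain
\cite{kolosc91}.) The system is closed under union. If $S\subsetneq T$ are
feasible, one of the two segments forming $T$ is not contained in $S$, and its
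first player outside $S$ can be added to $S$. So $\cF$ is an antimatroid, and its
hierarchy is the disjoint union of the groups.

The sets $G_1\cup\cdots\cup G_k$ and their complements are feasible. Hence every
$x\in\cC(0)$ has sum zero on each group, and a nonnegative sum on each initial
part of a group. This gives $\cC(0)=\tC(0)$. Finally, the $n-w$ inner transfers
are rays, and a feasible set kills at most two of them.
\end{proof}

For $h=1$, these systems need about $n/4$ equalities while their closure needs
one. This answers the question of \cite{gra11}.

\subsection{Systems having the same cone as their closure}
\begin{theorem}\label{th:same}
Every regular system of height at most $h$ with $\cC(0)=\tC(0)$ satisfies
$\nnu(\cF)\leq n-w$. For all $n$ and $h$, there is such a system with
$\nu(\cF)\geq n-w-2$.
\end{theorem}
\begin{proof}
Read the players along a maximal chain, and start a new block whenever the
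current player lies above a member of the current block. The blocks
$B_1,\ldots,B_{q+1}$ are antichains, and we have one comparable pair between each
two consecutive blocks. These pairs partition $N$ into $n-q$ chains. Hence
$q\leq n-w$, and Lemma~\ref{lem:blocks} applies.

For the lower bound we may assume $n\geq3$. Divide $n-2$ players into at most $w$
groups of size at most $h+1$, and apply Lemma~\ref{lem:tags} with $\kappa=1$ to
the forward and backward orders. As above, $\cC(0)=\tC(0)$. There are at least
$n-2-w$ inner transfers, and now a feasible set kills at most one of them.
\end{proof}

\section{The general case}\label{sec:gene}
For an arbitrary regular system the hierarchy does not determine the rays, and a
different method is needed. We start with the geometric tool.

\subsection{Decomposition of sparse subspaces}
Let $E$ be a finite set and $W$ a linear subspace of $\bR^E$. A \emph{transversal}
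of $W$ is a set $C\subseteq E$ such that $0$ is the only nonnegative vector of $W$
vanishing on $C$. We denote by $\tau(W)$ the minimum size of a transversal. For
$X\subseteq E$, let $W[X]$ be the set of vectors of $W$ supported in $X$, viewed
also as a subspace of $\bR^X$, and write $\tau(X):=\tau(W[X])$. Clearly
\begin{equation}\label{eq:tau}
\tau(X)+\tau(Y)\leq\tau(X\cup Y)\ \text{ if }X\cap Y=\emptyset,\qquad
\tau(X)\leq\tau(X\setminus e)+1 .
\end{equation}
We call $W$ \emph{prime} if $\tau(E)\geq1$ and
$\tau(X)+\tau(E\setminus X)<\tau(E)$ whenever $\emptyset\neq X\subsetneq E$. A prime
subspace contains a strictly positive vector, because a coordinate $e$ vanishing
on all its nonnegative vectors would give $\tau(E\setminus e)=\tau(E)$. A
\emph{prime decomposition} of $W$ is a family of disjoint sets
$X_1,\ldots,X_m\subseteq E$ such that each $W[X_i]\subseteq\bR^{X_i}$ is prime and
$\sum_i\tau(X_i)=\tau(E)$. One always exists: split $E$ as long as possible, and
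discard the parts with $\tau=0$.

Finally, $W$ is \emph{sparse} if it can be defined by linear equations each
involving at most four coordinates. Then every $W[X]$ is sparse too. Our aim is
the following result.

\begin{theorem}\label{th:prime}
If $W$ is sparse and prime, then $\dim W\geq2\tau(W)-1$.
\end{theorem}

\begin{remark}
If $W$ is the space of affine functions on a point configuration, $\tau(W)$ is its
codegree, and decompositions on which $\tau$ is additive are essentially the
codegree decompositions of Padrol \cite{pad13}. Nill and Padrol
\cite[Theorem~A and Conjecture~C]{nipa15} find at least $3\tau(W)-2\dim W$ nonzero
nonnegative vectors with disjoint supports, and conjecture that there are at least
$2\tau(W)-\dim W$. Theorem~\ref{th:prime} implies the latter count for sparse $W$,
but we shall need the dimensions of the pieces as well as their number. The
statement is modeled on Gallai's theorem that a $k$-critical graph with connected
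complement has at least $2k-1$ vertices \cite{gal63}.
\end{remark}

We use two classical facts. The first is the following form of the colorful
Carath\'eodory theorem, due to B\'ar\'any \cite{bar82}.

\begin{theorem}\label{th:barany}
Let $V_1,\ldots,V_m$ be subsets of a real vector space of dimension at most $m$,
each having $0$ in its convex hull, and let $v_0$ be any vector of this space.
There are $v_i\in V_i$ such that $0\in\mathrm{conv}\{v_0,v_1,\ldots,v_m\}$.
\end{theorem}

The second is that, if $C$ is a transversal of $W$, some linear form vanishing on
$W$ has positive coefficients on $E\setminus C$. Indeed, Gordan's theorem gives a
form on $\bR^{E\setminus C}$ with positive coefficients which vanishes on
$W[E\setminus C]$. On $W$, it coincides with a combination of the coordinates in
$C$, which we subtract.

A \emph{certificate} of $X\subseteq E$ is a form $\ell(y)=\sum_{e\in X}\ell_ey_e$
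which vanishes on $W[X]$, and such that $\ell_e\leq0$ for at most $\tau(X)$
elements $e\in X$. By the fact just recalled, every $X$ has a certificate.

\begin{lemma}\label{lem:cert}
Let $X_i$, $i\in I$, be disjoint subsets of $Y\subseteq E$, with union $X$ and
certificates $\ell_i$, and let $\lambda_i>0$. If $\sum_{i\in I}\lambda_i\ell_i(y)\leq0$
for all nonnegative $y\in W[Y]$, then
\[
\tau(Y)=\sum_{i\in I}\tau(X_i)+\tau(Y\setminus X).
\]
\end{lemma}
\begin{proof}
Let $C$ consist of the elements of the sets $X_i$ at which the corresponding
certificate has a nonpositive coefficient. If $y\in W[Y]$ is nonnegative and
vanishes on $C$, then all $\ell_i(y)$ are nonnegative, hence zero, so that $y$
vanishes on $X$. Thus $C$ together with a transversal of $W[Y\setminus X]$ is a
transversal of $W[Y]$. The reverse inequality follows from (\ref{eq:tau}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prime}]
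Take a counterexample $W$ with $k:=\tau(W)$ minimum and, subject to this, with
$|E|$ minimum. Then $\dim W\leq2k-2$, and $|E|\geq k\geq2$. If $W[X]$ is prime and
$\tau(X)<k$, then $\dim W[X]\geq2\tau(X)-1$. We call such a set $X$ \emph{tight}
if equality holds.

\medskip\noindent
\emph{Step 1. If $X$ is tight and $t:=\tau(X)\leq k-2$, then $0$ lies in the
convex hull of the certificates of $X$, considered as forms on $W$.}

Otherwise, by separation, there is $u\in W$ such that $\ell(u)\geq0$ for all
certificates $\ell$ of $X$, with strict inequality for at least one. In particular
the restriction $u_X$ of $u$ to $X$ is not in $W[X]$. Introduce a new coordinate
$*$ and put
\[
V:=\{(y+su_X,\,s)\mid y\in W[X],\ s\in\bR\}\subseteq\bR^{X\cup *}.
\]
Then $\dim V=2t$ and $V[X]=W[X]$. Moreover, $V$ is sparse. Indeed, $(z,s)\in V$ if
and only if
\[
\sum_{e\in X}c_ez_e=s\sum_{e\in X}c_eu_e
\]
for each equation $\sum_{e\in E}c_ey_e=0$ of a sparse description of $W$. If $c$
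is supported in $X$, the right-hand side is zero because $u\in W$. If not, the
left-hand side has at most three terms.

By (\ref{eq:tau}), $\tau(V)$ is $t$ or $t+1$. A transversal of $V$ of size $t$ would
be contained in $X$. It would yield a form $\ell(z)+\ell_*s$ vanishing on $V$,
where $\ell$ is a certificate of $X$ and $\ell_*>0$. Then $\ell(u)=-\ell_*<0$,
contrary to the choice of $u$. So $\tau(V)=t+1<k$, and $V$ is not prime, by
minimality of $k$. Hence there is a nonempty $Y\subseteq X$ with
\[
\tau(V[Y])+\tau(V[(X\setminus Y)\cup *])=t+1 .
\]
By (\ref{eq:tau}) we get $\tau(Y)+\tau(X\setminus Y)\geq t$, and $Y=X$ because
$W[X]$ is prime. But then $\tau(V[*])=1$, that is, $(0,1)\in V$. This means
$u_X\in W[X]$, a contradiction.

\medskip\noindent
\emph{Step 2. For every $f\in E$, we have $\tau(E\setminus f)=k-1$, and every prime
decomposition of $W[E\setminus f]$ has exactly one member.}

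The first assertion follows from (\ref{eq:tau}), since $W$ is prime. Let
$X_1,\ldots,X_m$ be a prime decomposition of $W[E\setminus f]$ with $m\geq2$, so
that $\tau(X_i)\leq k-2$ for all $i$. Let $m'$ be the number of its tight members,
and $L:=\bigoplus_iW[X_i]$. Then $\dim L\geq2(k-1)-m'$, hence $\dim W/L\leq m'$.
The coordinate $y_f$ and the certificates of the $X_i$ vanish on $L$. By Step~1
and Theorem~\ref{th:barany}, applied in the dual of $W/L$, there is a convex
combination
\[
\lambda_0y_f+\sum_{i\in I}\lambda_i\ell_i(y)=0\qquad(y\in W),
\]
where $\ell_i$ is a certificate of $X_i$ and $\lambda_i>0$ for $i\in I$. The set
$I$ is nonempty, as $y_f$ is not identically zero on $W$. With
$X:=\bigcup_{i\in I}X_i$, Lemma~\ref{lem:cert} and (\ref{eq:tau}) give
$k\leq\tau(X)+\tau(E\setminus X)$. Since $f\notin X$, this is impossible for a
prime $W$. Step~2 is proved.

If $Y\subseteq E\setminus f$ and $\tau(Y)=k-1$, a prime decomposition of $W[Y]$ is
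also one of $W[E\setminus f]$. Its unique member has dimension at least $2k-3$.
Consequently,
\begin{equation}\label{eq:drop}
Y\subsetneq E\ \text{ and }\ \dim W[Y]\leq2k-4\quad\Longrightarrow\quad\tau(Y)\leq k-2 .
\end{equation}

\medskip\noindent
\emph{Step 3. A short equation leads to a contradiction.}

The space $\bR^E$ is not prime, so that $W$ satisfies a nontrivial equation with at
most four terms. Choose one with inclusion-minimal support $Z$. The projection of
$W$ on $\bR^Z$ is the whole hyperplane defined by this equation. Hence
$T:=W[E\setminus Z]$ has dimension $\dim W-|Z|+1$. Coefficients of both signs occur,
since $W$ contains a positive vector. After a positive rescaling of the
coordinates, three cases remain.

Suppose the equation is $y_a=y_b$. Deleting the coordinate $b$ preserves sparsity,
the dimension and $\tau$. It also preserves primality, because a splitting of
$E\setminus b$ extends to $E$ by putting $b$ on the side of $a$. This contradicts
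the minimality of $|E|$.

Suppose it is $y_a=y_b+y_c$ or $y_a=y_b+y_c+y_d$. A nonnegative vector of $W$
vanishing at $a$ vanishes on $Z$, so that $\tau(E\setminus Z)=k-1$. Since
$\dim T\leq2k-4$, this contradicts (\ref{eq:drop}).

Suppose finally that it is $y_a+y_b=y_c+y_d$. A nonnegative vector of $W$ vanishing
at $a$ and $b$ lies in $T$. With (\ref{eq:drop}), this gives
$\tau(E\setminus Z)=k-2$. Take a prime decomposition $X_1,\ldots,X_m$ of $T$, define
$m'$ and $L$ as in Step~2, and choose $u\in W$ equal to $1$ on $Z$. Then
\[
\dim\big((T+\bR u)/L\big)\leq(2k-4)-\big(2(k-2)-m'\big)=m' .
\]
As in Step~2, we obtain $\lambda_0\geq0$ and a form
$\varphi=\sum_{i\in I}\lambda_i\ell_i$, with $I\neq\emptyset$, $\lambda_i>0$ and
$\ell_i$ a certificate of $X_i$, such that $\lambda_0y_a+\varphi(y)=0$ on $T+\bR u$.
In particular $\varphi(u)\leq0$, and $\varphi$ vanishes on $T$, so that on $W$ it
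depends only on the projection on $\bR^Z$.

The nonnegative solutions of $y_a+y_b=y_c+y_d$ form a cone over a square. Its
diagonals are $\{1_a+1_c,\,1_b+1_d\}$ and $\{1_a+1_d,\,1_b+1_c\}$, and each of them
sums to the projection of $u$. Hence $\varphi$ is nonpositive at one end of each
diagonal. These two ends are adjacent, so they generate a facet $\{y_f=0\}$ of the
cone, for some $f\in Z$. It follows that $\varphi(y)\leq0$ for all nonnegative
$y\in W[E\setminus f]$. With $X:=\bigcup_{i\in I}X_i$, Lemma~\ref{lem:cert} gives
\[
k-1=\sum_{i\in I}\tau(X_i)+\tau(E\setminus(X\cup f)).
\]
The sum over $I$ is at most $k-2$, so that the last term is positive. The sets
$X_i$, $i\in I$, together with a prime decomposition of $W[E\setminus(X\cup f)]$,
thus form a prime decomposition of $W[E\setminus f]$ with at least two members.
This contradicts Step~2.
\end{proof}

\subsection{Normal sets}
\begin{theorem}\label{th:upper}
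If a regular system $\cF$ has a maximal chain with $J$ jumps, then
$\nu(\cF)\leq n-(J+1)/2$. In particular, every regular system of height at most
$h$ satisfies
\[
\nu(\cF)\leq n-w/2 .
\]
\end{theorem}
\begin{proof}
Put $E:=\cF\setminus\{\emptyset,N\}$ and $W:=\{(x(S))_{S\in E}\mid x(N)=0\}$. Let
$A_0,\ldots,A_n$ be the given chain, with $A_k=\{1,\ldots,k\}$. A vector $x$ with
$x(N)=0$ is determined by $x(A_1),\ldots,x(A_{n-1})$. We may therefore identify
$x$ with its image in $W$, and $\tau(W)=\nu(\cF)$.

With the convention $y_\emptyset=y_N=0$, the vectors of $W$ satisfy
\[
y_{S\cup j}-y_S=y_{T\cup j}-y_T
\]
whenever $j\notin S\cup T$ and these four sets are feasible. Conversely, given a
solution $y$ of these equations, let $x_j$ be the common value of the differences
for player $j$. Summing along maximal chains gives $y_S=x(S)$ for all $S\in\cF$.
So $W$ is sparse.

Let $X_1,\ldots,X_m$ be a prime decomposition of $W$. Among
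$A_1,\ldots,A_{n-1}$, let $r_i$ be the number of sets belonging to $X_i$, and $z$
the number of sets belonging to no $X_i$. We have $1\leq\dim W[X_i]\leq r_i$. Call
$X_i$ \emph{full} if $\dim W[X_i]=r_i$. By Theorem~\ref{th:prime}, $2\tau(X_i)$ is
at most $r_i+1$ if $X_i$ is full, and at most $r_i$ otherwise.

We count the full sets. Let $X_i$ be full, and let $A_p$ be the first set of the
chain belonging to it. By fullness, $W[X_i]$ contains every vector of $W$ which
vanishes at the sets $A_k\notin X_i$. In particular it contains $1_p-1_{p+1}$.
Hence every feasible set containing exactly one of the players $p$, $p+1$ belongs
to $X_i$.

We claim that, if $A_{p-1}$ belongs to some $X_l$, then $p$ is not a jump. Note
that $l\neq i$. Since $W[X_l]$ is prime, there is a ray $x$ which is killed
exactly by the members of $X_l$. It satisfies $x_p=x(A_p)-x(A_{p-1})<0$. If $p$
were a jump, player $p+1$ would enter before player $p$ in some maximal chain.
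This would give feasible sets $T$ and $T\cup p$ with $p+1\in T$ and $p\notin T$.
Then $T\in X_i$, so that $x(T)=0$ and $x(T\cup p)<0$, which is impossible. The
claim is proved.

So for each full set, either $p=1$, or $A_{p-1}$ is one of the $z$ sets outside
the decomposition, or $p$ is one of the $n-1-J$ indices which are not jumps.
Distinct full sets have distinct indices $p$, hence there are at most $z+n-J$ of
them. Therefore
\[
2\nu(\cF)=\sum_i2\tau(X_i)\leq(n-1-z)+(z+n-J)=2n-(J+1).
\]
The second assertion follows from (\ref{eq:jumps}).
\end{proof}

To show that this cannot be improved, we take as players the arcs of a digraph,
and as orders some of its Euler tours. We need a few tours which put every two
arcs in both orders.

\begin{lemma}\label{lem:euler}
For every $m\geq1$ there is a digraph (loops and parallel arcs allowed) with $8m$
arcs, a root $o$ and $4m-4$ other vertices, together with twelve Euler tours
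starting at $o$, such that for any distinct arcs $e,f$, one of the tours uses $e$
before $f$.
\end{lemma}
\begin{proof}
Start with the vertices $(i,l)\in\bZ_m\times\bZ_4$. \emph{Column} $i$ is the cycle
formed by the four arcs $(i,l)\to(i,l+1)$. \emph{Lane} $l$ is the cycle formed by
the $m$ arcs $(i,l)\to(i+(-1)^l,l)$. Merge the four vertices $(0,l)$ into the root
$o$, keeping all arcs. Each lane becomes a closed trail starting at $o$.

Fix $l$, and insert each column $i$ into lane $l$ at $(i,l)$, beginning with the
column arc which leaves $(i,l)$. Column $0$ is placed at the start of the lane if
$l$ is even, and at its end if $l$ is odd. Run through the four lanes, one of them
thus extended, in the order $0,1,2,3$ or in the order $3,2,1,0$. As $l$ varies we
get eight tours. They put in both orders two arcs of different lanes, and also a
lane arc and a column arc. The same holds for arcs of different columns (compare
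$l=0$ with $l=1$), and for arcs of the same column (each arc comes first in its
column for some $l$).

It remains to reverse the order of the arcs within each lane. The closed trails
\[
K_i:\ (i,0)\to(i+1,0)\to(i+1,1)\to(i,1)\to(i,2)\to(i,3)\to(i,0),\qquad i\in\bZ_m,
\]
partition the arcs of lanes $0$ and $1$ and of the columns. Follow lane $3$ from
$o$, go round $K_i$ on arriving at $(i,3)$, and finish with lane $2$. This tour
meets $K_{m-1},\ldots,K_0$ in this order, hence it uses the arcs of lane $0$ in
reverse order. Its images under the powers of the automorphism
$(i,l)\mapsto(-i,l+1)$ do the same for the three other lanes.
\end{proof}

\begin{theorem}\label{th:lower}
For all $n$ and $h$, there is a regular system of height at most $h$ with
$\nu(\cF)\geq n-w/2-18$.
\end{theorem}
\begin{proof}
We may assume $n>18$. Write $n-6=8m(h+1)+\rho$ with $0\leq\rho<8(h+1)$. Take the
digraph of Lemma~\ref{lem:euler} (only the root, with twelve empty tours, if
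$m=0$), and subdivide each arc into a path of $h+1$ arcs. Attach at the root at
most eight directed cycles, each of length at most $h+1$, with $\rho$ arcs in
total. In eleven of the tours, traverse these cycles first, in a fixed order. In
the twelfth, traverse them last, in the opposite order. Let $M$ be the set of the
$n-6$ arcs.

Apply Lemma~\ref{lem:tags} to the twelve tours. Its proof only requires that
$\binom{2\kappa}{\kappa}$ be at least the number of orders, so that we can take
$\kappa=3$. We obtain a regular system on $n$ players. Two players are comparable
only if they lie on the same subdivided arc or on the same attached cycle. Hence
the height is at most $h$.

For a vertex $a\neq o$, let $x^a$ be $1$ on the arcs entering $a$, $-1$ on the arcs
leaving $a$, and $0$ elsewhere. If $I$ is an initial segment of a tour, then
$x^a(I)=1$ if $I$ ends at $a$, and $x^a(I)=0$ otherwise. So each $x^a$ is a ray,
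and a feasible set kills at most one of these rays. Consequently $\nu(\cF)$ is at
least the number of vertices other than $o$, which is at least
\[
(4m-4)+8mh+(\rho-8)=n-4m-18\geq n-w/2-18. \qedhere
\]
\end{proof}

By Remark~\ref{rem:dim}, every regular system of height at most $h$ carries a game
whose core has a bounded face of dimension at least $w/2-1$. On the systems of
Theorem~\ref{th:lower}, no core has a bounded face of dimension above $w/2+17$.

\subsection{Nested collections and the Weber set}
The restricted Weber set of \cite{gra11} is the convex hull of the marginal vectors
of the maximal chains containing a given normal collection. The collection must
therefore be nested. On lattices of downsets this costs nothing. On regular
systems it changes the order of magnitude of the saving.

\begin{theorem}\label{th:nestup}
Let $\cF$ be regular, of height at most $h$. Every maximal chain of $\cF$ contains
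a normal collection of at most $n-2\sqrt w+3$ sets.
\end{theorem}
\begin{proof}
Let the chain consist of the sets $A_k=\{1,\ldots,k\}$, and let it have $J$ jumps.
If $J=0$, then $w=1$ and we take all of $A_1,\ldots,A_{n-1}$. Assume $J\geq1$. For
$S\in\cF$, put
\[
S^+:=\{k<n\mid k\in S,\ k+1\notin S\},\qquad S^-:=\{k<n\mid k\notin S,\ k+1\in S\},
\]
where $k\geq 1$. The elements of these two sets alternate, so that
$|S^+|\leq|S^-|+1$. For $x\in\cC(0)$ we have
\[
0\leq x(S)=\sum_{k\in S^+}x(A_k)-\sum_{k\in S^-}x(A_k).
\]
Hence the equalities $x(A_k)=0$ for $k\in S^+$ force those for $k\in S^-$.

For each jump $p$, choose a feasible set $S_p$ with $p\in S_p^-$, and let
$r:=\max_p|S_p^-|$. We mark the indices $1,\ldots,n-1$ as \emph{kept} or
\emph{omitted}, in such a way that on $\cC(0)$ the equalities for the kept indices
always force those for the omitted ones. First take $p$ with $|S_p^-|=r$, keep
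$S_p^+$ and omit $S_p^-$. This marks at most $2r+1$ indices. Then, as long as some
jump $p$ is unmarked, keep the unmarked indices of $S_p^+$ and omit $p$. Each such
step marks at most $r+2$ indices. Finally, keep all remaining indices.

The sets $A_k$ with $k$ kept form a normal collection. By (\ref{eq:jumps}), the
number of omitted indices is at least
\[
r+\frac{J-2r-1}{r+2}=(r+2)+\frac{J+3}{r+2}-4\geq2\sqrt{J+3}-4\geq2\sqrt w-4. \qedhere
\]
\end{proof}

A lower bound on $\nnu$ has to defeat all maximal chains at once.

\begin{theorem}\label{th:nestlow}
For all $n$ and $h$, there is a regular system of height at most $h$ with
\[
\nnu(\cF)\geq n-2\sqrt{2w}-2\lceil\log_2(w+1)\rceil-3 .
\]
\end{theorem}
\begin{proof}
Put $\kappa:=\lceil\log_2(w+1)\rceil$ and $n':=n-2\kappa$. We may assume $n'\geq1$.
Divide a set $M$ of $n'$ players into $\mu:=\lceil n'/(h+1)\rceil\leq w$ totally
ordered groups of size at most $h+1$. Arrange the groups in
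$m:=\lceil\sqrt{\mu/2}\rceil$ nonempty rows, each containing at most
$c:=\lceil\mu/m\rceil$ groups. Note that $2m+c\leq2\sqrt{2w}+3$.

If row $k$ has more than $t\geq1$ groups, we call $(k,t)$ a \emph{link of level
$t$}. We associate with it the vector $y^{k,t}:=1_i-1_j$, where $i$ is the last
player of the $t$th group of row $k$, and $j$ is the first player of the next
group. There are $\mu-m$ links. The \emph{$t$-head} of a row consists of its first
$t$ groups, and its \emph{$t$-tail} of the remaining ones, if any. Rows, heads and
tails are always read from left to right.

We list the following orders on $M$. Two of them read the rows one after another,
in the orders $1,\ldots,m$ and $m,\ldots,1$. In addition, for each link $(k,t)$,
the order $\pi_{k,t}$ reads successively:
\begin{quote}
the $t$-heads of the rows other than $k$; the $t$-tail of row $k$; the $t$-head of
row $k$; the $t$-tails of the rows other than $k$.
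\end{quote}
There are at most $w+1\leq2^\kappa$ orders. Let $\cF$ be given by
Lemma~\ref{lem:tags}. Groups of different rows are exchanged by the first two
orders, and groups of the same row are reversed by some $\pi_{k,t}$. Hence the
height is at most $h$.

The inner transfers of the groups are rays. We claim that $y^{k,t}+y^{l,t}$ is a
ray for any two distinct links of the same level. Indeed, $y^{k,t}$ can be negative
on an initial segment only in the order $\pi_{k,t}$, while row $k$ is being read.
Its value is then $-1$. At that moment the $t$-head of row $l$ has been read and
its $t$-tail has not been started, so that $y^{l,t}$ has value $1$. The same holds
with $k$ and $l$ exchanged, which proves the claim.

Let $\cN$ be a nested normal collection, and extend it to a maximal chain. In the
order induced on $M$, the two players of each inner transfer are consecutive. So
are the two players of each link, except possibly for the links of a single level.
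Each such consecutive pair is separated by exactly one set of the chain, and
different pairs give different sets. Thus $\cN$ contains the $n'-\mu$ sets
corresponding to the inner transfers. By the claim, at each nonexceptional level it
also contains all but at most one of the sets corresponding to the links. The
exceptional level has at most $m$ links, and there are fewer than $c$ levels.
Therefore
\[
|\cN|\geq(n'-\mu)+(\mu-m)-m-c=n-2\kappa-(2m+c). \qedhere
\]
\end{proof}

On these systems, every restricted Weber set has dimension $O(\sqrt w)$, whatever
the game and the nested normal collection. In contrast, Theorem~\ref{th:upper}
provides restricted cores of dimension at least $w/2-1$.

\begin{remark}
For a prescribed chain, the coefficient $2$ in Theorem~\ref{th:nestup} is best
possible. Take $m=\lceil\sqrt\mu\rceil$ in the above construction. A chain which
reads the rows one after another has no exceptional level, so that a normal
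collection inside it has at least $n'-m-c=n-2\sqrt w-O(\log(w+1))$ members. When
the chain may be chosen freely, our bounds leave the coefficient between $2$ and
$2\sqrt2$.
\end{remark}

\subsection{The case of weakly union-closed systems}
The other class considered in \cite{gra11} consists of the systems in which the
union of two intersecting feasible sets is feasible. In this class a bound
$h\geq1$ on the height yields no saving at all.

\begin{example}
For $n\geq2$, let $\cF$ consist of $\emptyset$, $N$ and the sets $N\setminus i$,
$i\neq1$. It is closed under union. In its hierarchy, player $1$ is below all the
others, who are pairwise incomparable, so that the height is $1$. The cones
$\cC(0)$ and $\tC(0)$ are both generated by the rays $1_1-1_i$, $i\neq1$. The only
feasible set killing $1_1-1_i$ is $N\setminus i$. Hence $\nu(\cF)=n-1$, and every
restricted core contains at most one point.
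\end{example}

\end{document}
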